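# Gradient, Monotone, or Universal: The Dynamics of Importance-Aware Training of Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when training that focuses on important samples is guaranteed to converge. We study full-batch training of a linear classifier with weight decay and $K\ge3$ classes. Each sample's cross-entropy gradient is multiplied by a locally Lipschitz function of its softmax output and label, bounded between positive constants.

We prove a trichotomy. If the weighted gradient is a gradient field or a monotone field, attack-free training with a small learning rate becomes stationary on every dataset. Otherwise the rule is *universal*: on a suitable dataset, it follows any prescribed continuous vector field on a bounded region, to any accuracy and with no limit on time. The simulation holds for every attack, provided that the attack radius, learning rate and initialization are small enough. For every universal weight, finding an approximate stationary point is also PPAD-hard.

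The weights of MAIL and EWAT, held constant in each gradient step, fall in the universal case. The switching one-vs-the-rest loss (SOVR) is also universal, for every switching rate strictly between 0% and 100%. These are worst-case results on constructed datasets.

## 1 Introduction

Adversarial training (Madry et al., 2018) fits a classifier to perturbed copies of its data. Since models often fail to fit all of these copies, several methods spend more effort on samples near the decision boundary. GAIRAT (Zhang et al., 2021), MAIL (Wang et al., 2021) and EWAT (Kim et al., 2021) do so by reweighting cross-entropy. Kanai et al. (2023) observed that reweighting can shrink logit margins. They proposed SOVR, which assigns the one-vs-the-rest loss (OVR) to the samples with the smallest margins.

These methods are presented as objective functions and justified by properties of losses, such as consistency or the growth of margins under gradient flow. However, the importance of a sample is recomputed from the current model and then treated as a constant. The resulting update need not decrease the stated objective. This leaves a basic question: *which ways of focusing on important samples still optimize something?*

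We answer it for weighted cross-entropy on linear classifiers, for bounded, locally Lipschitz weights that depend on the softmax output and stay away from zero. Two familiar conditions guarantee convergence: the update is the gradient of some loss, or it is monotone. We prove that, with at least three classes, there are no others. If both fail, training can imitate every continuous vector field on a bounded region, for small learning rates, initializations and attack radii. Changing the optimizer does not remove the obstacle, because approximate stationary points are PPAD-hard to find.

Next, we prove universality for SOVR with its actual top-$M$% selection. As a consequence, SOVR can learn and forget the same samples forever, with three classes and ten features. The learning rate can be arbitrarily small, and both of its component losses are convex.

## 2 Preliminaries

### 2.1 Adversarial Training

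A dataset is a list of $N$ pairs $(x_i,y_i)\in\mathbb R^d\times\{1,\dots,K\}$, with repetitions allowed. The logits are $z=Wx$. Let $p(z)$ be the softmax output, $\sigma$ the sigmoid, and $m(z,y)=z_y-\max_{k\ne y}z_k$ the logit margin. Cross-entropy and OVR are

$$\ell_{\rm CE}(z,y)=-\log p_y(z),\qquad \ell_{\rm OVR}(z,y)=-z_y+\sum_k\log(1+e^{z_k}).$$

Their gradients in $z$ are $p(z)-e_y$ and $\sigma(z)-e_y$.

At step $s$, an attack chooses points $x_i'$ with $\|x_i'-x_i\|_\infty\le\varepsilon$. An *update rule* assigns a vector $g_i\in\mathbb R^K$ to each sample, and

$$W_{s+1}=W_s-\eta G_s,\qquad G_s=\frac1N\sum_{i=1}^N g_i\,x_i'^{\top}+\mu W_s. \tag{1}$$

Here $\eta$ is the learning rate and $\mu>0$ is the weight decay. We write $W(t)$ for the piecewise linear path with $W(s\eta)=W_s$. Unmarked norms are Euclidean or Frobenius.

### 2.2 Importance-aware Update Rules

A weight $w(z,y)$ is *admissible* if it is locally Lipschitz in $z$, depends on $z$ only through $p(z)$, and satisfies $0<w_-\le w\le w_+<\infty$. Its *weighted rule* is $g_i=g(W_sx_i',y_i)$, where

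$$g(z,y)=w(z,y)\,(p(z)-e_y). \tag{2}$$

The weight is not differentiated.

MAIL uses $\sigma(-\gamma(p_y-\max_{k\ne y}p_k-\beta))$ with $\gamma>0$, which we normalize by its mean over the batch. EWAT uses $1+H(p)/\bar H$, where $H$ is the entropy and $\bar H$ is its mean over the batch.

SOVR has hyperparameters $\lambda>0$ and $M$. It uses $\lambda\nabla\ell_{\rm OVR}$ on the $\lfloor MN/100\rfloor$ attacked samples with the smallest margins and $\nabla\ell_{\rm CE}$ on the rest. Ties are broken arbitrarily.

### 2.3 Convergence and Universality

**Definition 2.1.** A rule is *convergent* if, for $\varepsilon=0$ and every dataset, $\mu>0$ and $W_0$, we have $G_s\to0$ for all sufficiently small $\eta$.

**Definition 2.2.** A rule is *universal* if the following holds for every continuous $F:\mathbb R^n\to\mathbb R^n$, $\mu>0$, $R\ge1$ and $\delta\in(0,1)$. There are a dataset, a linear map $\Theta:\mathbb R^{K\times d}\to\mathbb R^n$ and a time $t_0\le\delta$ such that $\theta(t)=\Theta(W(t))$ satisfies $\|\theta(t)\|\le\delta$ on $[0,t_0]$ and

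$$\|\dot\theta(t)-F(\theta(t))\|\le\delta \tag{3}$$

for almost every $t\ge t_0$ until $\|\theta(t)\|$ first reaches $R$. This is required for every attack and all sufficiently small $\eta>0$, $\varepsilon\ge0$ and $\|W_0\|\ge0$.

Equation (3) has no time horizon, so one dataset must follow $F$ for as long as the path stays in the ball. For locally Lipschitz $F$, such as the Lorenz field, Grönwall's inequality also shows that training can trace any prescribed finite piece of the orbit from the origin.

## 3 Classification of Importance Weights

### 3.1 Three Types of Rules

We call $g$ a *gradient* if every $g(\cdot,y)$ is the gradient of a function. We call it *monotone* if $\langle g(z,y)-g(z',y),z-z'\rangle\ge0$ for all $z,z',y$. Unweighted cross-entropy has both properties.

**Theorem 3.1.** *Let $K\ge3$ and let $w$ be admissible.*

1. *If $g$ is a gradient or is monotone, the weighted rule is convergent.*
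2. *Otherwise it is universal, with $d=K+n(K-1)$ features, and is not convergent.*

Appendix A contains all proofs. Thus, a weight that fails to converge on even one dataset can imitate every vector field.

The construction has three parts. Anchor samples hold one block of $W$ nearly fixed, which lets us place the logits of the other samples anywhere. A second group of samples confines the remaining parameters to an $n$-dimensional subspace. A third group builds $F$ on that subspace. In this last step, the failure of monotonicity supplies all gradient fields, and the failure to be a gradient supplies the rest.

### 3.2 Types of Existing Weights

**Proposition 3.2.** *Let $K\ge3$ and let $w$ be admissible.*

- *(a) $g$ is a gradient if and only if every $w(\cdot,y)$ is a function of $p_y$ alone.*
- *(b) Suppose that, for some $y$, the weight extends continuously to the closed probability simplex and is not constant on the face $p_y=0$. Then $g$ is neither a gradient nor monotone.*
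- *(c) Suppose that $w=\psi(m(z,y))$ for a fixed nonconstant $C^1$ function $\psi$. Then $g$ is neither a gradient nor monotone for all sufficiently large $K$.*
- *(d) For $w=\exp(p_y\|p\|^2/3)$, the field $g$ is monotone and is not a gradient.*

With two classes, $p_y$ determines $p$, so every admissible weight gives a gradient. Binary analyses of these weights therefore cannot detect universality.

**Corollary 3.3.** *For $K\ge3$, the rules of MAIL and EWAT, including their normalization by the batch mean, are universal.*

### 3.3 Hardness of Finding Stationary Points

One might replace Eq. (1) by a different solver for the same stationarity condition. Let $G(W)$ denote the update direction at $W$ when $\varepsilon=0$.

**Theorem 3.4.** *Fix $K\ge3$ and an admissible weight for which $g$ is neither a gradient nor monotone. There are constants $Q,c>0$ for which the following problem is PPAD-hard: given $N$ samples and $\mu=Q/N$, find $W$ such that every entry of $G(W)$ has absolute value at most $c/N$.*

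*This holds even if each sample has $O(1)$ nonzero features, taken from a fixed finite set of rationals. It also holds for MAIL and EWAT.*

In contrast, if $g$ is globally Lipschitz and is a gradient or monotone, Eq. (1) solves these instances in polynomially many steps from $W_0=0$.

## 4 Switching between Losses

### 4.1 Behavior of SOVR

While its selected set stays fixed, SOVR performs gradient descent on a convex function. When a sample crosses the selection threshold, its gradient jumps in a direction that is generally not normal to the threshold surface. These jumps are enough for universality.

**Theorem 4.1.** *For every $K\ge3$, $\lambda>0$ and $0<M<100$, SOVR is universal, with $d=K+nK+1$ features.*

The simulated dynamics can be made visible in the predictions.

**Corollary 4.2.** *Take a rule from Theorem 3.1(2), Corollary 3.3 or Theorem 4.1, and any $\mu>0$. There is a dataset containing a group of identical samples with the following property. For every attack and all small enough $\eta,\varepsilon,\|W_0\|$, the group is robustly classified correctly at infinitely many steps, and misclassified without perturbation at infinitely many steps.*

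*The group forms at least 99% of the data for the weighted rules, and at least $0.99M$% for SOVR. For $K=3$, seven and ten features suffice, respectively.*

### 4.2 Focusing with a Convex Objective

Focusing itself is compatible with optimization. Let $w=\Psi'(\ell_{\rm CE})$ for an increasing convex $C^1$ function $\Psi$, and let the attack maximize cross-entropy exactly. Then, for every $\varepsilon$, the direction $G_s$ is a subgradient of the strongly convex function

$$\frac1N\sum_i\max_{x_i'}\Psi\big(\ell_{\rm CE}(Wx_i',y_i)\big)+\frac\mu2\|W\|^2.$$

Similarly, switching to OVR when $\lambda\ell_{\rm OVR}-\ell_{\rm CE}>c$ gives the convex loss $\max\{\ell_{\rm CE},\lambda\ell_{\rm OVR}-c\}$. These standard observations show that the criterion of importance is what matters.

## 5 Related Work

The closest study is Kanai et al. (2023). They solved the gradient flows of weighted cross-entropy and OVR for one free logit vector and a fixed weight. They found that the weight does not affect the leading logarithmic growth of the margin. Our anchors use this insensitivity (Lemma A.4).

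Hitaj et al. (2021), Gao et al. (2021) and a recent preprint (arXiv:2612.35310) examine how the benefit of reweighting depends on the attack. Our obstruction is independent of the attack. The interpretation of loss-dependent weights as an implicit objective is known from self-paced learning (Meng et al., 2017). Sow et al. (2023) derive weights for adversarial training from an explicit objective. The convergence half of Theorem 3.1 is standard; our contribution is its converse.

Smale (1976) embedded arbitrary dynamics in models of competing species by using an attracting invariant set, and we follow that general strategy. Related approximation results hold for recurrent networks (Funahashi and Nakamura, 1993) and learning in matrix games (Andrade et al., 2021). Hardness is known for predicting online gradient descent (Chatziafratis et al., 2019) and for constrained min-max optimization (Daskalakis et al., 2021). In our setting, the model and update rule are fixed, and only an unordered dataset is chosen. To our knowledge, neither the classification nor the hardness was previously known for importance-aware training.

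## 6 Conclusion

We classified admissible importance weights for full-batch training of linear classifiers with weight decay and at least three classes. Gradient and monotone rules converge. All others are universal and have PPAD-hard stationary points. SOVR is universal as well.

The datasets use many repeated samples and widely separated scales, and the attack radius is small relative to those scales. We make no claim that such behavior is typical on image benchmarks. We have not treated minibatches, GAIRAT's step-count weights, or the complexity of stationary points of SOVR.

## A Proofs

### A.1 Common Setting

We treat two cases together.

- **Weighted case.** The field $g$ is given by Eq. (2) and is neither a gradient nor monotone. Put $U=\{z:\sum_kz_k=0\}$ and $\mathcal A=\{e_k-e_l:k<l\}$. Let $P$ be the orthogonal projection onto $U$. Since $g$ takes values in $U$ and ignores common shifts of the logits, we replace $W$ by $PW$.
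- **Switching case.** Put $g=\lambda\nabla\ell_{\rm OVR}$ where $m(z,y)<2$, and $g=\nabla\ell_{\rm CE}$ elsewhere. Put $U=\mathbb R^K$, and let $\mathcal A$ also contain every $e_k$. Section A.7 implements this fixed threshold by top-$M$% selection.

In both cases, $g(\cdot,y):U\to U$ is bounded and continuous almost everywhere. Let $q=\dim U$.

**Masses.** The substitution $(x,W)\mapsto(ax,W/a)$ with $a^2=N/Q$ turns an iteration with prefactor $1/Q$ into Eq. (1). We may therefore use any prefactor $1/Q$ and give samples positive rational *masses* $\alpha_i$, implemented by $Q\alpha_i$ copies.

**Small errors.** Fix a dataset. For $\eta\mu\le1$ and $\varepsilon\le1$, boundedness of the $g_i$ and weight decay keep the iterates in a ball independent of $\eta$ and $\varepsilon$. Hence, for any $\xi>0$ and small enough $\eta,\varepsilon,\|W_0\|$, we have almost everywhere

$$\dot W=-\sum_i\alpha_i\,g_i(t)x_i^\top-\mu W+E(t),\qquad \|E(t)\|\le\xi,\quad\|W(0)\|\le\xi, \tag{4}$$

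where the rule is evaluated at logits within $\xi$ of $W(t)x_i$. It suffices to analyze all solutions of Eq. (4), with $\xi$ chosen after the dataset.

### A.2 Fields Realized by Samples

Let $\mathcal H$ be the set of functions

$$h(z)=\int_U\rho(c)\,g(c+z,y)\,dc,$$

where $y$ is a label and $\rho\ge0$ is smooth with compact support. Each $h$ is smooth and bounded, as are all its derivatives. The set $\mathcal H$ is closed under translations and positive scalings.

**Lemma A.1.** *In both cases:*

- *(a) The vectors $h(0)$, $h\in\mathcal H$, span $U$.*
- *(b) For each $a\in\mathcal A$, the matrix $aa^\top$ is a limit of Jacobians $Dh(0)$.*
- *(c) Some $h\in\mathcal H$ and $v\in U$ satisfy $v^\top Dh(0)v<0$, and some $Dh(0)$ is not symmetric.*

*Proof.* (a) The field $g$ is continuous at $0$, so each $g(0,y)$ is a limit of values $h(0)$. These vectors are positive multiples of $\mathbf 1/K-e_y$ in the weighted case and of $\mathbf 1/2-e_y$ in the switching case. They span $U$ because $K\ge3$.

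(b) In the weighted case, take $y=1$ and $a=e_1-e_2$; other pairs are treated identically. Use the coordinates $m=c_1-c_2$ and $s_j=c_j-c_2$ for $j\ge3$, with their Lebesgue measure.

Choose $T>1$ with $w_-\sigma(-1)>w_+\sigma(-T)$. Let $\rho_1$ be a smooth function supported on $[0,T+1]$ that increases to $1$ on $[0,1]$, stays at $1$, and decreases on $[T,T+1]$. Let $\rho_2$ be a smooth probability density supported on $[-2,-1]$. Set

$$\rho=\rho_1(m)\tilde\rho,\qquad \tilde\rho=\prod_{j\ge3}L^{-1}\rho_2(s_j/L).$$

On the support, $g=-w\sigma(-m)a+O(e^{-L})$. Derivatives of $\tilde\rho$ have $L^1$ norm $O(1/L)$ in the variables $s_j$. From $Dh(0)v=-\int g\,\partial_v\rho$ we obtain

$$Dh(0)=\gamma_Laa^\top+O(1/L),\qquad \gamma_L=\int w\sigma(-m)\rho_1'(m)\tilde\rho\ \ge\ w_-\sigma(-1)-w_+\sigma(-T)>0.$$

Divide by $\gamma_L$ and let $L\to\infty$.

In the switching case, the Jacobian of $g$ at any smooth point is a limit of matrices $Dh(0)$. Take $y=1$ and let $L\to\infty$. At $(3,0,-L,\dots,-L)$, the Jacobian tends to $\sigma'(3)(e_1-e_2)(e_1-e_2)^\top$. At $(0,L,\dots,L)$, it tends to $(\lambda/4)e_1e_1^\top$. Permuting the classes gives the remaining matrices.

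(c) In the weighted case, suppose that $v^\top Dh(0)v\ge0$ always holds. By translation, every $h$ is monotone. So is $g$, which is a locally uniform limit of such functions. Likewise, if all $Dh(0)$ are symmetric, every $h$ has zero integral around closed curves, and so does $g$. Both conclusions contradict the hypothesis.

In the switching case, take $y=1$, $a=e_1-e_2$ and $z^\circ=(2,0,-1,\dots,-1)+t\mathbf 1$. Choose $t$ so that $\Delta=\lambda\nabla\ell_{\rm OVR}(z^\circ,1)-\nabla\ell_{\rm CE}(z^\circ,1)$ has a nonzero third coordinate. This is possible because $t$ changes $\sigma(z_3^\circ)$ but not $p_3(z^\circ)$. Then $\Delta$ and $a$ are linearly independent.

Near $z^\circ$, the field is smooth except for a jump across $a^\top z=2$. Use the densities $s^{1-K}\rho((c-z^\circ)/s)$ with $\rho(0)>0$, and let $s\downarrow0$. The smooth part contributes $O(s)$ to $Dh(0)$. The surface part tends to a positive multiple of $-\Delta a^\top$. This matrix is not symmetric, and its quadratic form is negative at any $v$ with $v^\top\Delta=v^\top a=1$. ∎

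Let $Z=(Z_1,\dots,Z_n)$ consist of linear maps $Z_j:U\to U$. It acts on features $u=(u_1,\dots,u_n)\in U^n$ by $Zu=\sum_jZ_ju_j$. Define

$$Z_\theta=(\theta_1I,\dots,\theta_nI),\qquad\Theta(Z)=(\operatorname{tr}Z_j/q)_{j\le n}.$$

Every $Z$ has the orthogonal decomposition $Z=Z_\theta+Y$ with $\theta=\Theta(Z)$. Also, $\|\Theta(Z)\|\le\|Z\|$.

We call a continuous field $\Phi(Z)$ *realizable* if the following holds. For every compact set and $\delta>0$, there are a tolerance $\nu>0$ and a finite list of masses $\alpha_i$, offsets $c_i\in U$, features $u^i\in U^n$ and labels $y_i$ such that

$$\Big\|\sum_i\alpha_i\,g(z_i,y_i)(u^i)^\top-\Phi(Z)\Big\|\le\delta \tag{5}$$

whenever $Z$ lies in the compact set and $\|z_i-c_i-Zu^i\|\le\nu$ for all $i$. Realizable fields form a convex cone, closed under locally uniform limits. The masses can be taken rational because $g$ is bounded.

**Lemma A.2.** *Every field $h(Zu)u^\top$ with $h\in\mathcal H$ is realizable. So is a symmetric positive semidefinite linear field $\Pi$ that acts on each block separately and has kernel $\{Z_\theta:\theta\in\mathbb R^n\}$.*

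*Proof.* Partition the support of $\rho$ into cells of diameter less than $\nu$. Choose $c_i$ in each cell, and let $\alpha_i$ be the integral of $\rho$ over that cell. Uniformly on a compact set of $Z$, the error in Eq. (5) is at most

$$\|u\|\,\|\rho\|_\infty\int_{\Omega}\operatorname{osc}_{2\nu}g(z)\,dz.$$

Here $\Omega$ is a fixed bounded set, and the oscillation is taken over the open ball of radius $2\nu$ about $z$. The integral tends to zero with $\nu$ by dominated convergence. This proves the first claim.

As $s\to0^\pm$, we have $|s|^{-1}h(sZu)(su)^\top\to\pm h(0)u^\top$. By Lemma A.1(a), all constant fields are realizable. Hence so is

$$Dh(0)Zuu^\top=\lim_{s\downarrow0}s^{-1}\big(h(sZu)-h(0)\big)u^\top.$$

Let $P_a$ be the orthogonal projection of $U$ onto $a^\perp$. It is a sum of matrices $uu^\top$, so Lemma A.1(b) shows that

$$\Pi(Z)_j=\sum_{a\in\mathcal A}aa^\top Z_jP_a$$

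is realizable. This field is symmetric, and $\langle\Pi(Z),Z\rangle=\sum_{j,a}\|P_aZ_j^\top a\|^2$.

It vanishes exactly when every $a\in\mathcal A$ is an eigenvector of every $Z_j^\top$. If two independent eigenvectors have a difference that is also an eigenvector, their eigenvalues agree. Apply this to $e_k-e_l$ and $e_k-e_{l'}$ in the weighted case, and to $e_k$ and $e_l$ in the switching case. It follows that each $Z_j$ is scalar. ∎

**Lemma A.3.** *The fields $\theta\mapsto\Theta(\Phi(Z_\theta))$, with $\Phi$ realizable, are dense among continuous fields on $\mathbb R^n$ under locally uniform convergence.*

*Proof.* Their closure $\mathcal C$ is a closed convex cone. Taking the $u_j$ in Lemma A.2 to be the columns of a matrix $A$ shows that

$$A^\top h(A\theta)\in\mathcal C\quad\text{for all }h\in\mathcal H\text{ and linear }A:\mathbb R^n\to U. \tag{6}$$

*Step 1: all smooth gradient fields.* We show by induction on $j\ge0$ that $\pm(a^\top\theta)^ja\in\mathcal C$ for every $a\in\mathbb R^n$. The case $j=0$ follows from the realizability of constants.

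For $h\in\mathcal H$ and $v\in U$, put $f(t)=v^\top h(tv)$. Translate $h$ and take $A=sva^\top$ in Eq. (6). This gives $s^{-j}f(t+sa^\top\theta)a\in\mathcal C$ for $s>0$. By induction, we may subtract the Taylor terms of degree less than $j$. Letting $s\downarrow0$ gives

$$f^{(j)}(t)(a^\top\theta)^ja\in\mathcal C.$$

It remains to obtain both signs of $f^{(j)}$. For $j=1$, use parts (b) and (c) of Lemma A.1. For $j\ge2$, take any nonconstant $f$. If $f^{(j)}$ did not take both signs, then $f^{(j-2)}$ would be bounded and convex or concave on $\mathbb R$, hence constant. Then $f$ would be a bounded polynomial, a contradiction.

Powers of linear forms span the polynomials, and polynomials are dense in $C^1$ on balls. Thus $\mathcal C$ contains all smooth gradient fields.

*Step 2: a nonconstant curl.* By Lemma A.1(c), we can choose $h,v,v'$ such that

$$\chi(z)=v'^\top Dh(z)v-v^\top Dh(z)v'$$

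is nonzero at $0$. On the plane spanned by $v$ and $v'$, this is the curl of the bounded field $(v^\top h,v'^\top h)$. By Green's theorem, its integral over a square of side $L$ is $O(L)$. Hence $\chi$ is not constant on the plane, and so it is nonconstant on some line parallel to $v$ or $v'$. After translating $h$ and possibly exchanging $v$ and $v'$, we may assume that $t\mapsto\chi(tv)$ is nonconstant.

*Step 3: all fields.* Put $f_1(t)=v^\top Dh(tv)v'$ and $f_2(t)=v'^\top h(tv)$, and let $F_1'=f_1$. For $a,b\in\mathbb R^n$ and $A=va^\top+sv'b^\top$, Taylor expansion gives

$$s^{-1}A^\top h(A\theta)=s^{-1}a\,v^\top h\big((a^\top\theta)v\big)+a\,(b^\top\theta)f_1(a^\top\theta)+b\,f_2(a^\top\theta)+O(s).$$

The first term is a gradient field. By Step 1, we may subtract it, and we may also subtract $\nabla[(b^\top\theta)F_1(a^\top\theta)]$. Letting $s\downarrow0$ gives $b\,\varphi(a^\top\theta)\in\mathcal C$, where $\varphi=f_2-F_1$. Translating $h$ along $v$ gives $b\,\varphi(a^\top\theta+t)\in\mathcal C$ for all $a,b,t$.

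The derivative $\varphi'(t)=\chi(tv)$ is bounded and nonconstant, so $\varphi$ is not a polynomial. For any continuous nonpolynomial $\varphi$, the span of the functions $\varphi(a^\top\theta+t)$ is dense in $C(\mathbb R^n)$ under locally uniform convergence (Leshno et al., 1993). Since $b$ is arbitrary, the lemma follows. ∎

### A.3 Anchors for Weighted Rules

The offsets in Eq. (5) must be produced by the classifier itself. Write $W=(B,Z)$, where $B$ has $K$ columns. Given a finite list, assign sample $i$ the feature vector $(c_i/L,u^i)$. For each class $k$, add an *anchor* with feature vector $(e_k,0)$, label $k$ and mass $\lceil e^L\rceil$.

**Lemma A.4.** *Fix the list and $\nu,t_0>0$. For large $L$ and then small $\xi$, we have $\|Bc_i/L-c_i\|\le\nu$ for all $i$:*

- *(a) at every time $t\ge t_0$ along every solution of Eq. (4);*
- *(b) at every $W$ where the $B$-part of the exact update has norm at most $\xi$.*

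*Proof.* The listed samples contribute $O(1/L)$ to the update of $B$, whatever the value of $Z$. Fix a column $b=Be_k$, and put $p=p(b)$ and $m_j=b_k-b_j$ for $j\ne k$. The field $g$ is continuous and solutions are bounded. For small $\xi$ we therefore have

$$\dot m_j=\lceil e^L\rceil\,w(b,k)\,(1-p_k+p_j)-\mu m_j+O(1/L).$$

For large $L$, this gives three implications.

1. If $m_j-m_l\ge1$, then $p_j<p_l$, so $\dot m_j-\dot m_l\le-\mu+O(1/L)<0$.
2. If $m_j\le L-\sqrt L$, then $1-p_k\ge\sigma(-m_j)\ge\frac12e^{\sqrt L-L}$, so $\dot m_j\ge\frac12w_-e^{\sqrt L}-\mu L-1\ge L^2$.
3. If $m_j\ge L$ and all the margins differ by at most $1$, then $1-p_k+p_j\le2Ke^{1-L}$, so $\dot m_j\le4eKw_+-\mu L+1<0$.

Thus all margins enter $[L-\sqrt L,L]$ within time $O(1/L)$ and stay there. This gives $B/L=P+O(L^{-1/2})$, which proves (a) because $Pc_i=c_i$.

For (b), the same equations hold with $\dot m_j=0$. The three implications again force all margins into $[L-\sqrt L,L]$. ∎

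### A.4 Proof of Theorem 3.1

**Convergence.** Let $\varepsilon=0$ and $\eta\mu\le1$. The iteration maps a sufficiently large ball containing $W_0$ into itself. On this ball, $G$ is $\Lambda$-Lipschitz for some $\Lambda$.

If $g$ is a gradient, so is $G$. For $\eta\le1/\Lambda$, each step decreases its potential by at least $\eta\|G_s\|^2/2$, so $G_s\to0$.

If $g$ is monotone, then $G$ is $\mu$-strongly monotone. Each step multiplies squared distances by at most $1-2\eta\mu+\eta^2\Lambda^2$. For small $\eta$, the iteration is a contraction and $G_s\to0$.

These two estimates also give the polynomial bound stated after Theorem 3.4. There, $\Lambda=O(1)$, and the radius of the ball and the range of the potential are polynomial in $N$.

**Universality.** Fix $F,\mu,R,\delta$, and let $\mathcal D=\{Z_\theta+Y:\|\theta\|\le R,\ \|Y\|\le1\}$. We make the following choices in order.

1. By Lemma A.3, choose a realizable $\Phi$ with $\|\Theta(\Phi(Z_\theta))+\mu\theta+F(\theta)\|\le\delta/3$ for $\|\theta\|\le R$.
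2. Choose $r\in(0,\delta)$ such that $\|\Phi(Z_\theta+Y)-\Phi(Z_\theta)\|\le\delta/3$ for $\|\theta\|\le R$ and $\|Y\|\le r$.
3. Let $c_\Pi$ be the least positive eigenvalue of $\Pi$. Choose $\kappa$ with $\kappa c_\Pi r>\sup_{\mathcal D}\|\Phi\|+\delta$.
4. Choose a list that realizes $\Phi+\kappa\Pi$ on $\mathcal D$ with error $\delta/6$ and some tolerance $\nu$. We call its members the *main samples*.
5. Their total force on $Z$ is bounded independently of $B$. Choose $t_0\le\delta$ so that $\|Z(t)\|\le r/2$ on $[0,t_0]$ for small $\xi$.
6. Add anchors by Lemma A.4, so that all offsets are accurate to $\nu/4$ from time $t_0$ onward. Anchors exert no force on $Z$ in Eq. (4).

For small $\xi$, $t\ge t_0$ and $Z\in\mathcal D$, Eq. (5) gives

$$\dot Z=-\Phi(Z)-\kappa\Pi(Z)-\mu Z+E'(t),\qquad\|E'(t)\|\le\delta/3. \tag{7}$$

Taking the inner product with $Y$ yields

$$\tfrac12\tfrac{d}{dt}\|Y\|^2\le-\kappa c_\Pi\|Y\|^2+\Big(\sup_{\mathcal D}\|\Phi\|+\delta\Big)\|Y\|.$$

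The right side is negative for $\|Y\|\ge r$. Hence $\|Y\|\le r$ until $\|\theta\|$ reaches $R$. Now apply $\Theta$ to Eq. (7). Since $\Theta\circ\Pi=0$, choices 1 and 2 give Eq. (3). The number of features is $K+nq$.

**Failure of convergence.** Take $n=2$, $R=3$ and $\delta=0.1$. With $\zeta=\theta+(1,0)$, let

$$F(\theta)=(1-\|\zeta\|^2)\zeta+(-\zeta_2,\zeta_1). \tag{8}$$

Under Eq. (3), the annulus $0.9\le\|\zeta\|\le1.1$ is forward invariant, and the angular speed exceeds $0.8$. The path starts in this annulus, so $\|\dot\theta\|$ stays bounded away from zero. Thus $G_s\not\to0$. ∎

### A.5 Proofs of Proposition 3.2 and Corollary 3.3

(a) Suppose that $\nabla\Psi=w\nabla\ell_{\rm CE}$. Each level set of $\ell_{\rm CE}$ is the connected graph $z_y=\log\sum_{k\ne y}e^{z_k}+\text{const}$, and $\Psi$ is constant on it. Hence $\Psi=\psi(\ell_{\rm CE})$. Since $\nabla\ell_{\rm CE}\ne0$, the function $\psi$ is $C^1$ and $w=\psi'(\ell_{\rm CE})$. The converse follows by integration.

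(b) By (a) and continuity, $g$ is not a gradient. Choose points $\pi,\pi'$ in the relative interior of the face whose weights satisfy $\omega>\omega'$. Set $z_k=\log\pi_k$ and $z_k'=\log\pi_k'$ for $k\ne y$, and set $z_y=-t$ and $z_y'=-2t$. As $t\to\infty$,

$$\langle g(z,y)-g(z',y),z-z'\rangle=(\omega'-\omega+o(1))\,t+O(1)<0.$$

For (c) and (d), put $\tilde v=v-(p^\top v)\mathbf 1$ and $V=\sum_kp_k\tilde v_k^2$. Since $\partial_vp_k=p_k\tilde v_k$, we have

$$v^\top Dg\,v=w\,(V-\tilde v_y\,\partial_v\log w). \tag{9}$$

(c) Choose $a$ with $\psi'(a)\ne0$, and let $s$ be the sign of $\psi'(a)$. Set $z_y=a$, set $z_k=0$ for one $k\ne y$, and set all other logits to $-1$. Take $v=e_y+(1-s)e_k$. As $K\to\infty$, we have $V\to0$ and $\tilde v_y\to1$, while $\partial_v\log w=|\psi'(a)|/\psi(a)$. Thus Eq. (9) is eventually negative.

At this point, $\nabla w$ is a nonzero multiple of $e_y-e_k$, which is not parallel to $\nabla p_y$. By (a), $g$ is not a gradient.

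(d) Here

$$3|\tilde v_y\,\partial_v\log w|\le p_y\tilde v_y^2+2p_y|\tilde v_y|\sum_kp_k|\tilde v_k|\le3V.$$

So Eq. (9) is nonnegative and $g$ is monotone. The weight is not a function of $p_y$ when $K\ge3$. ∎

For Corollary 3.3, first fix the batch mean at its value for zero logits. The resulting weights of MAIL and EWAT are admissible and satisfy (b), so the construction of Section A.4 applies.

Now add samples with zero features, keeping $Q$ fixed. They exert no force in Eq. (4). As their number grows, the actual batch mean approaches the fixed value, uniformly over the other samples' logits. For enough such samples and small $\varepsilon$, the difference is absorbed in $E(t)$. ∎

### A.6 Proof of Theorem 3.4

We reduce from Pure-Circuit, which is PPAD-complete (Deligkas et al., 2022). An instance has nodes and gates. Each gate involves three distinct nodes, and each node is the output of exactly one gate. A solution assigns values in $\{0,1,\bot\}$ to the nodes, subject to two types of gates.

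- NOR has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if either input is $1$.
- PURIFY has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

By inserting trees of PURIFY gates, we may assume that each node is an input of at most one gate.

Read a real number as $0$ if it is at most $0.1$, as $1$ if it is at least $0.9$, and as $\bot$ otherwise. Give each output $j$ a continuous function $f_j$ of its gate's inputs, with values in $[0,1]$, as follows.

- For NOR, $f_j=1$ when the larger input is at most $0.1$, and $f_j=0$ when it is at least $0.9$.
- For PURIFY, one function rises from $0$ to $1$ on $[0.1,0.5]$ and the other on $[0.5,0.9]$. Each is constant on either side of its interval.

Any $\theta$ with $|\theta_j-f_j(\theta)|\le0.1$ for all $j$ gives a solution.

**Construction.** We use masses and weight decay $1$. Each node $j$ has a block $Z_j=\theta_jI+Y_j$. Fix an orthonormal basis $\mathcal U$ of $U$, and define the norm

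$$\|Z_j\|_*=\max_{k,y,\ u\in\mathcal U}\langle e_k-e_y,Z_ju\rangle.$$

Fix a small $\delta>0$. For each of the two gate types, choose the following samples in order.

1. *Main samples.* By Lemma A.3, choose a realizable $\Phi$ on the gate's three blocks such that $\Theta(\Phi(Z_\theta))$ is within $\delta$ of $-f_j$ on outputs and of $0$ on inputs. We require this for all $\theta$ arising from blocks with $\|Z_j\|_*\le5$. On that compact set of blocks, realize the sum of $\Phi$ and $\kappa\Pi$ with error $\delta$, where $\Pi$ acts only on the outputs and $\kappa$ is large.
2. *Walls.* For each output $j$, label $y$ and $u\in\mathcal U$, add a sample of mass $1$ with offset $4SPe_y$ and feature $Su$ in block $j$, where $S$ is large.
3. *Anchors.* Give the gate its own anchor block. By Lemma A.4(b), at any sufficiently stationary point all offsets are accurate to within $1/2$ and within the tolerance of the main samples.

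These lists depend only on the gate type, so they are constants of the reduction. Each block is used by at most two gates.

Suppose that every block of the update has norm at most a small constant $\xi\le\delta$.

**The walls bound every block.** For a wall sample, put $t_k=\langle e_k-e_y,Z_ju\rangle$. For $k\ne y$, its logit difference $z_k-z_y$ is within $1$ of $S(t_k-4)$. The inner product of its update term with $Z_j$ is $Sw\sum_{k\ne y}p_kt_k$. We obtain three facts.

- Since $p_k\le e^{1+S(t_k-4)}$, each summand is at least $-w_+e^{-4S}$.
- If $\|Z_j\|_*\ge5$, the sample and class attaining this norm have $p_k\ge e^{-2}/K$. That summand is at least $Sw_-e^{-2}\|Z_j\|_*/K$.
- If $\|Z_j\|_*\le3$, the total wall term has norm $O(Se^{-S})$.

The total force of the main samples is bounded independently of $S$. Take the inner product of the stationarity condition for block $j$ with $Z_j$. For large $S$, the first two facts exclude $\|Z_j\|_*\ge5$. Thus all the approximations made by the main samples are valid.

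**The blocks encode a solution.** Let $\Phi_j$ be the sum of the block-$j$ components of the fields of the gates that use node $j$. The same inner product now gives

$$\kappa c_\Pi\|Y_j\|^2+\|Z_j\|^2\le-\langle\Phi_j,Z_j\rangle+O(\delta), \tag{10}$$

where the implied constant depends only on $K$.

The right side is bounded independently of $\kappa$, so large $\kappa$ makes all $Y_j$ as small as required. By uniform continuity,

$$\operatorname{tr}\Phi_j/q=-f_j(\theta)+O(\delta),\qquad-\langle\Phi_j,Z_j\rangle=q\theta_jf_j(\theta)+O(\delta).$$

Equation (10) gives $\theta_j^2\le|\theta_j|+O(\delta)$. Hence $\|Z_j\|_*\le\sqrt2(|\theta_j|+\|Y_j\|)\le3$, and the walls are negligible. Taking the trace of the stationarity condition gives $\theta_j=f_j(\theta)+O(\delta)$. For small $\delta$, a constant-precision approximation of $\theta$ therefore solves the circuit.

**Encoding.** Weight decay bounds every block of an approximate stationary point by a constant. Since $g$ is continuous, we may replace the finitely many nonzero feature values by nearby rationals after halving $\xi$.

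Let $Q$ be a common denominator of the masses. With $\mu=Q/N$, the direction $G(W)$ is $Q/N$ times the update analyzed above. This gives the required accuracy $c/N$, and $N$ is linear in the size of the circuit.

For MAIL and EWAT, fix the batch mean as in Section A.5 and add $C$ zero-feature samples for each existing sample. The actual weights then differ from the fixed ones by $O(1/C)$. Each block is used by a bounded number of samples, so a constant $C$ suffices. ∎

### A.7 Proof of Theorem 4.1

Make choices 1–5 of Section A.4 in the switching case. Fix $Q$, and let $n_0$ be the number of main samples counted with multiplicity. We must produce their offsets and hold the selection threshold near $2$.

Let $B^\circ\in\mathbb R^{K\times K}$ have diagonal entries $\log\frac2{K-1}$ and off-diagonal entries $-\log K$. Its eigenvalues are $\log\frac{2K}{K-1}>0$ and $\log\frac2{K-1}-(K-1)\log K<0$, so it is invertible. Write $W=(B,Z,b)$, where $b$ is one extra column. The dataset has five groups.

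1. *Main samples* have features $((B^\circ)^{-1}c_i,u^i,0)$.
2. *Threshold samples* are $n_0$ copies of $((B^\circ)^{-1}(2e_1),0,0)$ with label $1$.
3. *Anchors* have features $(e_k,0,0)$ for each $k$. Label $k$ has mass $2L$ and every other label has mass $L$, where $L$ is an integer. Let $n_A$ be their total number.
4. *Easy samples* are $N-\lfloor MN/100\rfloor-n_0$ copies of $(0,0,T)$ with label $1$.
5. *Zero samples* are $\lfloor MN/100\rfloor-n_0-n_A$ samples with zero features.

The counts sum to $N$. They are positive for large $N$ because $0<M<100$. We choose $L$, $N$, $T$ and $\xi$ in this order.

**The easy samples quickly take the largest margins.** In Eq. (4), the blocks $B$ and $Z$ are bounded independently of $T$. Hence all margins outside group 4 are at most some $H>0$ independent of $T$.

Put $m_j=T(b_1-b_j)$ for $j\ne1$. At logits with $z_1-z_j=m_j$, cross-entropy gives $g_j-g_1\ge\sigma(-m_j)$. OVR gives

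$$g_j-g_1=\lambda\big(\sigma(z_j)+\sigma(-z_1)\big)\ge\lambda\sigma(-m_j/2).$$

Whichever loss is selected, we have $\dot m_j\ge cT^2-\mu(H+2)-1$ while $m_j\le H+2$, with $c>0$ independent of $T$. After time $O(T^{-2})$, group 4 therefore has the largest margins forever. From then on, exactly $n_0$ samples outside group 4 receive cross-entropy, namely those with the largest margins. For large $T$, the block $B$ barely moves before this time.

**The anchors fix $B$.** At most $n_0$ anchors receive cross-entropy. Hence

$$\dot B_{jk}=-\lambda L\big((K+1)\sigma(B_{jk})-1-\mathbb 1[j=k]\big)-\mu B_{jk}+O(1),$$

where the error is bounded independently of $L$. The expression in parentheses is strictly increasing in $B_{jk}$ and vanishes at $B^\circ_{jk}$. For any $\nu'>0$ and large $L$, we thus have $\|B-B^\circ\|\le\nu'$ for all $t\ge t_0$.

**The threshold stays near $2$.** For $t\ge t_0$ and $\xi\le\nu'$, the threshold samples have margins $2+O(\nu')$. Anchors and zero samples have margins at most $\log3+O(\nu')$, which is smaller.

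A main sample below all the threshold samples has $n_0$ samples of group 2 above it, so it receives OVR. For a main sample above all the threshold samples, only main samples can have an equal or larger margin outside group 4. It is therefore among the top $n_0$ outside group 4 and receives cross-entropy.

Thus the selection can disagree with the fixed-threshold rule only at margins $2+O(\nu')$. Moving the true logit by $O(\nu')$ removes the disagreement, and this changes either smooth gradient by $O(\nu')$. For small $\nu'$ and $\xi$, Eq. (5) again implies Eq. (7). The rest of the universality proof in Section A.4 applies unchanged. ∎

### A.8 Proof of Corollary 4.2

Simulate the field in Eq. (8). Then $\theta_2$ exceeds $0.8$ at infinitely many steps and is below $-0.8$ at infinitely many steps, while $\|Y\|\le0.1$.

Each construction allows arbitrarily many zero-feature samples. They can form 99% of the data for weighted rules and $0.99M$% for SOVR. Give them label $1$ and replace their features by $s(e_1-\mathbf 1/K)$ in block $2$. For small $s>0$, the resulting changes in forces and logits fit within the errors allowed in Eq. (4).

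Their clean margin is within $0.1\sqrt2\,s$ of $s\theta_2$. It is therefore above $0.6s$ infinitely often and below $-0.6s$ infinitely often. Since $W$ is bounded, a margin above $0.6s$ survives every perturbation of sufficiently small radius. The dimensions follow by setting $n=2$ and $K=3$. ∎
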